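# Simultaneous Selection and Estimation with Convex Penalties: The Price of Dropping Irrepresentability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lasso selects the correct variables only under an irrepresentable condition, and the usual remedies use a nonconvex penalty or several stages. We ask whether a single convex penalty, tailored to the design, can do without this condition. Among convex penalties that select every strong $k$-sparse signal correctly, we determine the smallest achievable error up to a factor $O(\sqrt{k\log p})$. It is the noise level times the greatest length of a path of successive orthogonal projections onto $k$-variable models. This length is at most $e^{O(k)}$ under a sparse eigenvalue condition, so every such design has a norm penalty that selects consistently. However, the length is at least $e^{ck/\sqrt n}$ for *every* such $n\times p$ design with $p\ge Cn$ and $k\ge C\sqrt n$. It is at least $e^{ck}$ for an explicit design whose condition number is arbitrarily close to one. The lower bounds cover all convex penalties, and for norms they survive oracle tuning. We also derive consequences for false discoveries, random designs and rank selection.

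## 1 Introduction

Penalized least squares is a standard tool for finding the few relevant variables among many, with applications from genetics to neighborhood selection in graphical models. An estimator in this setting has two tasks: to select the right variables and to estimate their effects accurately. We study whether a convex penalty can perform both.

For the Lasso, correct selection essentially requires the irrepresentable condition (Meinshausen and Bühlmann, 2006; Zhao and Yu, 2006; Zou, 2006; Wainwright, 2009), which can fail on very well-conditioned designs. Similar conditions are known for the trace norm (Bach, 2008), the elastic net (Jia and Yu, 2010) and large classes of nonsmooth penalties (Lee et al., 2015; Vaiter et al., 2015; Hejný et al., 2024). Each of these results fixes a penalty and describes the designs on which it works.

The condition can be avoided by nonconvex penalties (Fan and Li, 2001; Zhang, 2010), by weights computed from a pilot estimate (Zou, 2006), or, when $n\ge p$, by changing the loss (Jia and Rohe, 2015). Loh and Wainwright (2017) present support recovery without incoherence as an argument for nonconvex regularization. Their comparison is with the $\ell_1$ norm, whereas a convex penalty may be nonseparable and may depend on the design, as the trace Lasso does (Grave et al., 2011). This leaves a basic question. *Given a design, is there a convex penalty that selects correctly, and how accurate can it be?*

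We know of no earlier answer. Existing lower bounds for general convex penalties concern estimation or prediction error alone (Bellec, 2018; Celentano and Montanari, 2022). The bound of Zhang et al. (2017) concerns separable penalties, and the false discovery bound of Su et al. (2017) is specific to the Lasso. We prove the following.

1. The best error of a correctly selecting convex penalty is governed by a geometric constant $\Lambda$ of the design, the maximal length of a projection path. We give a lower bound for all convex penalties and a norm that nearly attains it.
2. A sparse eigenvalue condition alone gives $\Lambda\le e^{O(k)}$. In fixed dimension, a norm penalty therefore selects consistently with neither an irrepresentable condition nor a pilot estimate.
3. Every well-conditioned design with $p\ge Cn$ has $\Lambda\gtrsim e^{ck/\sqrt n}$. Convex selection with polynomial error thus needs $n\gtrsim k^2$ up to logarithms, while $n\asymp k\log p$ suffices without convexity.
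4. For a nearly orthogonal autoregressive design, $\Lambda\gtrsim e^{ck}$ at every sample size $n\ge p$. On a variant of this design, polynomial error forces order $k/\log k$ false discoveries.

Section 2 sets up the problem and introduces projection paths. Section 3 constructs the penalty, Section 4 states the results, and Section 5 concludes. All proofs are in Appendix A.

### 1.1 Notation

We write $[p]=\{1,\dots,p\}$ and $\|\cdot\|$ for the Euclidean or spectral norm. A vector is $k$-sparse if it has at most $k$ nonzero entries. The columns of $X\in\mathbb R^{n\times p}$ are $x_1,\dots,x_p$. For $S\subseteq[p]$, $X_S$ is the corresponding submatrix, $V_S$ its column span and $P_S$ the orthogonal projection onto $V_S$, with $P_\emptyset=0$. Throughout, $0<\alpha<1/2$ and $z_\alpha=\Phi^{-1}(1-\alpha)>0$, where $\Phi$ is the standard normal distribution function.

## 2 Variable selection with a convex penalty

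We observe
$$y=X\beta+w,\qquad w\sim N(0,\sigma^2I_n),$$
where $\beta$ is $k$-sparse, $1\le k\le p$, and the columns of $X$ have unit norm. Columns of norm $\sqrt n$ with noise level $\sigma_0$ correspond to $\sigma=\sigma_0/\sqrt n$. For fixed designs we always make the following assumption.

**Assumption 1.** There is $\phi\in(0,1]$ such that $\|Xv\|\ge\phi\|v\|$ for every $2k$-sparse $v$.

We consider any measurable choice of
$$\hat\beta\in\operatorname*{argmin}_{b\in\mathbb R^p}\ \tfrac12\|y-Xb\|^2+\Omega(b),\tag{1}$$
where $\Omega:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is proper and convex. The penalty may depend on $X,k,\sigma$ and $\alpha$, but not on $y$.

Call a $k$-sparse vector *$\tau$-strong* if all its nonzero entries have modulus at least $\tau$. An estimator is *$(R,\alpha)$-selective* if there is $\tau<\infty$ such that every $\tau$-strong $\beta$ satisfies
$$\mathbb P\big(\operatorname{supp}\hat\beta\subseteq\operatorname{supp}\beta,\ \ \|X(\hat\beta-\beta)\|\le R\big)\ge1-\alpha .$$
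When $\tau>R/\phi$, this event implies exact sign recovery. Since $\tau$ may be arbitrarily large, weak signals play no role.

For a benchmark, put
$$\lambda=\sigma\Big(\sqrt{2k}+\sqrt{2\log\big(\tbinom pk/\alpha\big)}\Big).$$
With $S=\operatorname{supp}\beta$, Gaussian concentration and a union bound give
$$\max_{|T|\le k}\|P_{S\cup T}w\|<\lambda\tag{2}$$
with probability at least $1-\alpha$. On this event the best $k$-sparse least squares fit is within $2\lambda/\phi$ of $\beta$. Thresholding it at that level and refitting is therefore $(\lambda,\alpha)$-selective. So without convexity, error of order $\sigma\sqrt{k\log p}$ is always attainable.

### 2.1 Projection paths

A *projection path* is a finite sequence
$$\theta_0\in V_{S_0},\qquad \theta_s=P_{S_s}\theta_{s-1}\quad(1\le s\le N),\qquad |S_s|\le k\quad(0\le s\le N).$$
It repeatedly regresses the current fitted vector on a new set of variables. Its steps $d_s=\theta_{s-1}-\theta_s$ are orthogonal to $V_{S_s}$, and its *length* is $\ell=\sum_{s\ge1}\|d_s\|$. We write $\beta_s$ for the unique vector supported in $S_s$ with $X\beta_s=\theta_s$.

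The *path constant* of the design is
$$\Lambda=\sup\{\ell:\ \text{projection paths with }\|\theta_0\|=1\}.$$
A path with $\|\theta_0\|=1$ and $\theta_N=c\theta_0$, where $0<c<1$, is a *loop with ratio $c$*. Since $\sum_s\|d_s\|^2\le\|\theta_0\|^2$, a long path must consist of many small steps.

### 2.2 Irrepresentability as a bound on path length

The irrepresentable condition, taken uniformly over supports and signs, makes the $\ell_1$ norm of the coefficients decrease along every path.

**Proposition 1.** *Suppose that $\|(X_S^TX_S)^{-1}X_S^Tx_j\|_1\le1-\eta$ for all $|S|\le k$ and $j\notin S$, where $\eta>0$. Then $\Lambda\le\sqrt k/(\eta\phi)$.*

The hypothesis holds with $\eta=1/2$ if $|\langle x_i,x_j\rangle|\le1/(3k)$ for all $i\ne j$ (Tropp, 2004).

## 3 Proposed method

When the $\ell_1$ norm does not decrease along paths, we replace it by a norm that does. For $\theta\in\mathbb R^n$, let
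$$\nu(\theta)=\sup\Big\{\sum_{s=1}^N\|\theta_{s-1}-\theta_s\|:\ N\ge1,\ \theta_0=\theta,\ \theta_s=P_{S_s}\theta_{s-1},\ |S_s|\le k\Big\}.$$
Each sum is a seminorm in $\theta$, and $\|\theta\|\le\nu(\theta)\le(1+\Lambda)\|\theta\|$. Theorem 3 below shows that $\Lambda<\infty$, so $\nu$ is a norm. Fixing the first step of the path gives
$$\nu(\theta)\ge\|\theta-P_S\theta\|+\nu(P_S\theta)\qquad(|S|\le k).\tag{3}$$
Norms defined by the total variation of trajectories come from the theory of infinite matrix products (Beyn and Elsner, 1997; Vladimirov et al., 2000).

Our estimator is (1) with $\Omega=\lambda\Omega^*$, where
$$\Omega^*(b)=\min\Big\{\sum_{|T|=k}\nu(Xb_T):\ b=\sum_{|T|=k}b_T,\ \operatorname{supp}b_T\subseteq T\Big\}.$$
Since $\nu(Xb_T)\ge\phi\|b_T\|$, the minimum is attained and $\Omega^*$ is a norm. By the triangle inequality, $\Omega^*(b)=\nu(Xb)$ for $k$-sparse $b$. We use this penalty to locate the statistical limit and do not claim that it is efficiently computable.

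## 4 Theoretical properties

### 4.1 The best convex penalty

**Theorem 1.**

1. *If an estimator of the form (1) is $(R,\alpha)$-selective, then*
$$R\ge\sigma z_\alpha(\Lambda+1).$$
2. *Let $\Omega_0:\mathbb R^p\to[0,\infty)$ be convex and positively homogeneous. Let $\hat\beta$ solve (1) with $\Omega=\hat\lambda\Omega_0$, where $\hat\lambda\ge0$ may depend on $y$ and on $\beta$. If $\hat\beta$ is $(R,\alpha)$-selective, then every loop of length $\ell$ and ratio $c$ satisfies*
$$R\ge\sigma z_\alpha\Big(\frac{\ell}{\log(1/c)}-\frac12\Big).$$

**Theorem 2.** *Let $\Omega=\lambda\Omega^*$ and let $\beta$ be $k$-sparse. With probability at least $1-\alpha$, every solution of (1) satisfies*
$$\operatorname{supp}\hat\beta\subseteq\operatorname{supp}\beta,\qquad\|X(\hat\beta-\beta)\|\le\lambda(\Lambda+1).$$
*On this event the signs are recovered exactly if all nonzero entries of $\beta$ exceed $\lambda(\Lambda+1)/\phi$ in modulus.*

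**Remark 1.** For every design, the best error of a selective convex penalty lies between $\sigma z_\alpha(\Lambda+1)$ and $\lambda(\Lambda+1)$. For fixed $\alpha$ these differ by a factor $O(\sqrt{k\log(ep)})$. Part 2 of Theorem 1 covers any norm tuned by cross-validation, by an information criterion or by an oracle.

### 4.2 Growth of the path constant

Projection paths among finitely many subspaces of $\mathbb R^n$ are known to have bounded length (Vladimirov et al., 2000; Güntürk and Thao, 2019). The next bound does not depend on the number of subspaces.

**Theorem 3.** $\Lambda\le(12/\phi)^k$.

**Remark 2.** Fix $p$ and $\phi$, let $\sigma=\sigma_0/\sqrt n$, and take $\alpha=1/n$. Theorems 2 and 3 then give sign consistency for every fixed $k$-sparse $\beta$, with error $O(\sqrt{\log n/n})$. No irrepresentable condition is needed.

In high dimensions, however, long paths cannot be avoided.

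**Theorem 4.** *Suppose that $p\ge8n/\phi^4$ and that*
$$L=\Big\lfloor\frac{\phi^3(k-1)}{6\sqrt n}\Big\rfloor\ge1 .$$
*Then $\Lambda\ge2^L$, and there is a loop of length at least $2^{L-1}$ and ratio at least $\phi^6/(8n)$.*

**Remark 3.** For fixed $\phi$, $\alpha$ and $A$, a selective convex penalty with $R\le\sigma n^A$ can exist on such a design only if $k=O(\sqrt n\log n)$. This threshold is sharp up to logarithms. A column-normalized Gaussian design has inner products $O(\sqrt{\log p/n})$ with high probability, so Proposition 1 applies when $k$ is at most a small multiple of $\sqrt{n/\log p}$. The same design has $\phi\ge1/2$ up to $k\asymp n/\log p$ (Baraniuk et al., 2008), and the benchmark of Section 2 succeeds throughout that range.

This does not contradict the $2k\log p$ threshold of Wainwright (2009). There the signal is fixed before the design is drawn, whereas here one design must serve all signals.

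The exponential order in Theorem 3 is attained by nearly orthogonal designs. Let $0<\varepsilon\le1/2$ and let $h\ge7/\varepsilon^2$ be a power of two. Let $H$ be the Sylvester–Hadamard matrix of order $h$ divided by $\sqrt h$. It is symmetric and orthogonal, with entries $\pm h^{-1/2}$. For $L\ge1$, define a correlation matrix of order $h(L+1)$ by its blocks
$$\Sigma_{lm}=(\varepsilon H)^{|l-m|},\qquad0\le l,m\le L.\tag{4}$$
This is the covariance of a stationary first-order vector autoregression.

**Theorem 5.** *Let $X^TX=\Sigma$ and $k=p=h(L+1)$. The eigenvalues of $\Sigma$ lie in $\big[\frac{1-\varepsilon}{1+\varepsilon},\frac{1+\varepsilon}{1-\varepsilon}\big]$, and there is a loop of ratio $\varepsilon^2$ and length at least $2^{L-1}$. For the smallest admissible $h$,*
$$\Lambda\ge2^{\varepsilon^2k/14-2}.$$

**Remark 4.** With $\sigma=\sigma_0/\sqrt n$, a selective convex penalty needs $n\gtrsim e^{c\varepsilon^2k}$ samples to reach constant error on this design. Adding columns preserves the lower bound.

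An exponentially large error requires exponentially large signals, but polynomial signals already force polynomial losses. For $\varepsilon=1/2$, $h=64$ and $\alpha=1/4$, success on the $\tau$-strong signals with $\|X\beta\|\le C^L(\tau+\sigma\sqrt n)$ implies $R>2^{L-3}\sigma$. Here $C$ is an absolute constant.

### 4.3 False discoveries, random designs and rank

Tolerating a few false positives does not remove the obstruction.

**Corollary 1.** *Let $X$ consist of $m$ mutually orthogonal copies of the design in Theorem 5, with $k=p=mh(L+1)$. Suppose that an estimator (1) has $\mathbb P(\|X(\hat\beta-\beta)\|\le R)\ge5/6$ for all $\tau$-strong $\beta$, where $R\le\sigma2^L/(5\sqrt m)$. Then some $\tau$-strong $\beta$ has*
$$\mathbb E\,|\operatorname{supp}\hat\beta\setminus\operatorname{supp}\beta|\ge m/6 .$$

Taking $L\asymp\log k$ shows that any prescribed polynomial bound on $R/\sigma$ forces order $\varepsilon^2k/\log k$ false discoveries.

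The exponential bound also holds when the signal is fixed before the design is drawn.

**Corollary 2.** *Let the rows of $X$ be independent $N(0,\Sigma/n)$ and independent of $w$, with $\Sigma$ as in (4), $k=p$ and $n\ge\max(2p,100)$. Let $\Omega$ be a finite convex function that may depend on $\Sigma$ but not on $X$. Suppose that for each $\tau$-strong $\beta$, with probability at least $3/4$ over $(X,w)$,*
$$\operatorname{supp}\hat\beta\subseteq\operatorname{supp}\beta\quad\text{and}\quad\|\Sigma^{1/2}(\hat\beta-\beta)\|\le R .$$
*Then $R\ge2^{L-5}\sigma$.*

Finally, consider a matrix $B\in\mathbb R^{p\times p}$. With $X$ as in Theorem 5, let $\mathcal XB$ consist of $X$ applied to the diagonal of $B$, followed by the off-diagonal entries of $B$. The Gram operator of $\mathcal X$ obeys the same eigenvalue bounds as $\Sigma$. We observe $y=\mathcal XB+w$.

**Corollary 3.** *Let $\hat B$ be a least squares estimator with any convex penalty. Suppose that whenever the nonzero singular values of $B$ are at least $\tau$,*
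$$\mathbb P\big(\operatorname{rank}\hat B\le\operatorname{rank}B,\ \|\mathcal X(\hat B-B)\|\le R\big)\ge1-\alpha.$$
*Then $R\ge2^{L-1}\sigma z_\alpha$.*

## 5 Conclusion

A convex penalty can always dispense with the irrepresentable condition under a sparse eigenvalue assumption, and the path constant measures the cost. In the worst case that cost is exponential in the sparsity. It is also superpolynomial on every well-conditioned wide design once $k\gg\sqrt n\log n$. In these regimes, no convex penalty can match nonconvex or multi-stage selection.

Our results concern the least squares loss and success probabilities above one half. We leave open whether the $\sqrt n$ barrier holds for every convex loss. We also leave open the exact order of $\log\Lambda$ for Gaussian designs, which our bounds place between $k/\sqrt n$ and $k$.

## Appendix A. Technical details

### A.1 Proof of Proposition 1

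Projecting $Xb$ onto $V_S$ gives coefficients $b'=b_S+\sum_{j\notin S}b_j(X_S^TX_S)^{-1}X_S^Tx_j$. Hence $\|b'\|_1\le\|b\|_1-\eta\|b_{S^c}\|_1$. The step has length at most $\|Xb_{S^c}\|\le\|b_{S^c}\|_1$. Summing along a path gives $\eta\ell\le\|\beta_0\|_1\le\sqrt k\,\|\theta_0\|/\phi$. ∎

### A.2 Proof of Theorem 1

**Proof strategy.** Correct selection forces the penalty to decrease by a fixed amount per unit length along every projection path. A long path then forces a steep penalty, and hence a large bias. We use cyclic monotonicity (Rockafellar, 1970), the half-space argument from necessity proofs for the Lasso (Zhao and Yu, 2006; Wainwright, 2009), and a large-signal limit as in Bellec (2018).

Two elementary facts are used repeatedly. First, if $b$ solves (1) with residual $g=y-Xb$, then
$$\Omega(b')\ge\Omega(b)+\langle g,Xb'-Xb\rangle\quad\text{for all }b'.\tag{A.1}$$

Second, fix $0<z<z_\alpha$ and choose $M$ with $\mathbb P(\|w\|>M)<1-\Phi(z)-\alpha$. Then for every vector $v$, every event of probability at least $1-\alpha$ contains an outcome with
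$$\|w\|\le M,\qquad\langle w,v\rangle\ge\sigma z\|v\|,\tag{A.2}$$
because (A.2) has probability greater than $\alpha$.

The following lemma holds for any linear map $X$ and is proved in Section A.8.

**Lemma 1.** *Let $\hat\beta$ be of the form (1). Let $\theta_0,\dots,\theta_N$ be any vectors with $\theta_N=0$, and put $d_s=\theta_{s-1}-\theta_s$ for $s\ge1$. When $y=t\theta_s+w$, write $e=X\hat\beta-t\theta_s$. Suppose that for an unbounded set of $t>0$, and numbers $\eta_t\to0$, each of the events*
$$E_0=\{\|e\|\le R\},\qquad E_s=\{\|e\|\le R,\ \langle e,d_s\rangle\le\eta_t\}\quad(1\le s\le N)$$
*has probability at least $1-\alpha$ under its own mean $t\theta_s$. Then*
$$R\|\theta_0\|\ge\sigma z_\alpha\Big(\|\theta_0\|+\sum_{s=1}^N\|d_s\|\Big).$$

**Step 1: part 1.** Take a projection path with $\|\theta_0\|=1$ and append a projection onto $V_\emptyset$, which does not shorten it. For large $t$, all the vectors $t\beta_s$ are $\tau$-strong. If $\operatorname{supp}\hat\beta\subseteq\operatorname{supp}\beta_s$, then $e\in V_{S_s}$, so $\langle e,d_s\rangle=0$. Lemma 1 with $\eta_t=0$ gives $R\ge\sigma z_\alpha(1+\ell)$. Now take the supremum over paths.

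**Step 2: part 2.** We may assume $R>0$. Delete the zero steps of the loop. Fix $0<z'<z<z_\alpha$ and put
$$a=\sigma z'/R,\qquad\gamma_s=a\|d_s\|,\qquad v_s=d_s-\gamma_s\theta_s .$$
Since $d_s\perp\theta_s$, we have $\|v_s\|\ge\|d_s\|$.

Fix $s\ge1$ and a large $t$. Under the signal $t\beta_s$, choose a successful outcome satisfying (A.2) with $v=v_s$. Let $b$ be the estimate, $e=Xb-t\theta_s\in V_{S_s}$ and $g=w-e$. As $\|\theta_s\|\le1$,
$$\langle g,v_s\rangle\ge\sigma z\|d_s\|-\gamma_sR=\sigma(z-z')\|d_s\|>0 .$$
By (A.1) and homogeneity, $\hat\lambda\Omega_0(b')\ge\langle g,Xb'\rangle$ for all $b'$, with equality at $b'=b$. Therefore
$$\hat\lambda\big[\Omega_0(t\beta_{s-1})-(1+\gamma_s)\Omega_0(b)\big]\ge t\langle g,v_s\rangle-(1+\gamma_s)R(M+R).$$
The right side is positive for large $t$, so $\Omega_0(\beta_{s-1})>(1+\gamma_s)\Omega_0(b/t)\ge0$. In particular, $\Omega_0(\beta_0)>0$. Since $\|b/t-\beta_s\|\le R/(\phi t)$ and $\Omega_0$ is continuous, letting $t\to\infty$ gives
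$$\Omega_0(\beta_{s-1})\ge(1+\gamma_s)\Omega_0(\beta_s).$$

Multiply these inequalities and use $\beta_N=c\beta_0$ to get $\prod_s(1+a\|d_s\|)\le1/c$. Because $\|d_s\|\le1$, we have $1+a\|d_s\|\ge(1+a)^{\|d_s\|}$. Thus
$$\log(1/c)\ge\ell\log(1+a)\ge\frac{\ell}{1/a+1/2}.$$
Solve for $R=\sigma z'/a$ and let $z'\uparrow z_\alpha$. ∎

### A.3 Proof of Theorem 2

Work on the event (2), and let $\lambda'<\lambda$ be its left side. Let $\hat\beta=\sum_Tb_T$ be an optimal decomposition in the definition of $\Omega^*(\hat\beta)$. Put
$$\hat\theta=X\hat\beta,\qquad u_T=(I-P_S)Xb_T\in V_{S\cup T},\qquad D=\sum_T\|u_T\|.$$
Let $b'$ be supported in $S$ with $Xb'=P_S\hat\theta$. By (3),
$$\Omega^*(b')=\nu(P_S\hat\theta)\le\sum_T\nu(P_SXb_T)\le\Omega^*(\hat\beta)-D .$$
Since $X\beta\in V_S$,
$$\tfrac12\|y-\hat\theta\|^2-\tfrac12\|y-P_S\hat\theta\|^2=\tfrac12\Big\|\sum_Tu_T\Big\|^2-\sum_T\langle w,u_T\rangle\ge-\lambda'D .$$
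The objective at $\hat\beta$ thus exceeds the objective at $b'$ by at least $(\lambda-\lambda')D$. This forces $D=0$, so each $Xb_T$ lies in $V_S$. By Assumption 1, each $b_T$ is supported in $S$, and hence so is $\hat\beta$.

It follows that $\hat\theta$ minimizes $\frac12\|P_Sy-\theta\|^2+\lambda\nu(\theta)$ over $V_S$. The norm $\nu$ is $\Lambda$-Lipschitz on $V_S$, so $\|P_Sy-\hat\theta\|\le\lambda\Lambda$. Also $\|P_Sy-X\beta\|<\lambda$ by (2). This proves the error bound, and Assumption 1 gives the statement on signs. ∎

### A.4 Proof of Theorem 3

Put $K=12/\phi$. We prove the following claim by induction on $m$. The theorem is the case $m=k$, $T=\emptyset$.

*If $|T|\ge k-m$ and all sets $S_0,\dots,S_N$ of a path contain $T$, then its length is at most $K^m\operatorname{dist}(\theta_0,V_T)$.*

For $m=0$ the path is constant. Let $m\ge1$. Subtracting $P_T\theta_0$ from every point, we may assume that the whole path is orthogonal to $V_T$. We cut it into phases and describe the first one. If $\theta_0=0$ there is nothing to prove.

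**Step 1: finding a gap.** Let $a_1\ge a_2\ge\cdots$ be the moduli of the entries of $\beta_0$ on $S_0\setminus T$, and put $r_q=\sum_{i>q}a_i$. Let $q\ge1$ be the smallest index with $r_q\le\phi a_q/4$. The last nonzero entry has this property, so $q\le m$ and $a_q>0$.

For $1\le i<q$ we have $r_{i-1}=a_i+r_i\le(1+4/\phi)r_i\le Kr_i$. Also $r_{q-1}\le2a_q$. Hence
$$\|\theta_0\|=\operatorname{dist}(\theta_0,V_T)\le r_0\le2K^{q-1}a_q.\tag{A.3}$$
Let $T'$ be $T$ together with the indices of $a_1,\dots,a_q$, and put $D=\operatorname{dist}(\theta_0,V_{T'})$. Then $D\le r_q\le\phi a_q/4$.

**Step 2: one phase.** The phase ends at the first time $u$ with $T'\not\subseteq S_u$. By induction, the path up to time $u-1$ has length at most $K^{m-q}D$. The points $\theta_0$ and $\theta_{u-1}$ have the same projection on $V_{T'}$ and lie within $D$ of it. So $\|\theta_{u-1}-\theta_0\|\le\phi a_q/2$.

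The set $S_u$ omits one of the indices of $a_1,\dots,a_q$, so Assumption 1 gives $\|\theta_u-\theta_0\|\ge\phi a_q$. With (A.3), the last step $\delta=\|d_u\|$ satisfies
$$\delta\ge\phi a_q/2\ge\max\{2D,\ 3K^{-q}\|\theta_0\|\}.$$
The phase therefore has length at most $\frac32K^{m-q}\delta$. On the other hand,
$$\|\theta_0\|-\|\theta_u\|\ge\frac{\delta^2}{2\|\theta_0\|}\ge\tfrac32K^{-q}\delta .$$
So the length of the phase is at most $K^m(\|\theta_0\|-\|\theta_u\|)$.

**Step 3: summation.** Start the next phase at $\theta_u$ and repeat. If the path ends before a phase is complete, induction bounds the length of that last phase by $K^m$ times its initial norm. The bounds telescope to $K^m\|\theta_0\|$. ∎

### A.5 Proof of Theorem 4

**Proof strategy.** In a wide design, one variable can be traded for about $\sqrt n$ others, each carrying a fraction of order $1/\sqrt n$ of it. Removing these one at a time doubles the length, and each removal can be treated in the same way.

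Put $\rho=\phi^3/\sqrt{8n}$ and $h=\lceil2/\rho\rceil$. The next lemma is proved in Section A.8.

**Lemma 2.** *If $p\ge8n/\phi^4$, there is a nonempty $J\subseteq[p]$ with the following property. For all $|T|\le k$ and $i\in J\setminus T$, some $j\in J\setminus(T\cup\{i\})$ satisfies $\|P_{T\cup\{j\}}x_i-P_Tx_i\|\ge\rho$.*

We prove the following claim by induction on $l$.

*Let $i\in J\setminus T$, $|T|+1+l(h-1)\le k$ and $\theta\in V_{T\cup\{i\}}$. Then some projection path from $\theta$ to $P_T\theta$ has length at least $2^l\|\theta-P_T\theta\|$.*

For $l=0$, take a single step. For $l\ge1$, write $\theta=v+ax_i$ with $v\in V_T$, so that $\|\theta-P_T\theta\|\le|a|$. Set $T_0=T$ and apply Lemma 2 repeatedly. This gives sets $T_q=T_{q-1}\cup\{j_q\}$ for $1\le q\le h$, with $j_q\in J\setminus(T_{q-1}\cup\{i\})$ and
$$\|P_{T_q}\theta-P_{T_{q-1}}\theta\|\ge\rho|a| .$$
Since $|T_h|\le k$, we may step from $\theta$ to $P_{T_h}\theta$. Next, for $q=h,\dots,1$, apply the induction hypothesis to $(T_{q-1},j_q)$ to travel from $P_{T_q}\theta$ to $P_{T_{q-1}}\theta$. The hypothesis applies because
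$$|T_{q-1}|+1+(l-1)(h-1)\le|T|+1+l(h-1)\le k .$$
The total length is at least $2^{l-1}h\rho|a|\ge2^l|a|$, which proves the claim.

Since $h-1<6\sqrt n/\phi^3$, we may take $T=\emptyset$, $\theta=x_i$ and $l=L$. This gives $\Lambda\ge2^L$.

For the loop, stop this path at $P_{T_1}x_i$ and project onto $V_{\{i\}}$. The endpoint is $cx_i$ with $c=\langle x_i,x_{j_1}\rangle^2\in[\rho^2,1)$. The length is at least $2^{L-1}(h-1)\rho\ge2^{L-1}$. ∎

### A.6 Proof of Theorem 5

**Step 1: two projections.** Let $\Gamma=(\varepsilon^{|l-m|})_{0\le l,m\le L}$ and $U=\operatorname{diag}(I,H,\dots,H^L)$. Since $H^2=I$, we have $\Sigma=U(\Gamma\otimes I)U^T$. The Toeplitz symbol $(1-\varepsilon^2)/|1-\varepsilon e^{i\omega}|^2$ of $\Gamma$ gives the eigenvalue bounds.

The matrix $(1-\varepsilon^2)\Sigma^{-1}$ is block tridiagonal. Its off-diagonal blocks are $-\varepsilon H$. Its diagonal blocks are $q_lI$, where $q_0=q_L=1$ and $q_l=1+\varepsilon^2$ otherwise. Write a coefficient vector as $b=(b_0,\dots,b_L)$, with *levels* $b_l\in\mathbb R^h$.

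Let $D_{l,i}$ be the projection onto the span of all columns except $(l,i)$. On coefficients, it subtracts the multiple of column $(l,i)$ of $\Sigma^{-1}$ that sets $b_{l,i}$ to zero. It therefore leaves the rest of level $l$ unchanged and adds $(\varepsilon/q_l)b_{l,i}He_i$ to the adjacent levels, where $e_i$ is the $i$th basis vector. Its step has length $|b_{l,i}|\sqrt{(1-\varepsilon^2)/q_l}$.

Let $\Pi_l$ be the projection onto the span of levels $0,\dots,l$. If $b$ is supported on levels at most $l+1$, then $\Pi_l$ adds $\varepsilon Hb_{l+1}$ to level $l$ and sets level $l+1$ to zero. Indeed, (4) shows that this displacement is orthogonal to levels $0,\dots,l$.

**Step 2: the path.** For $b$ supported on levels at most $l$, define the procedure $\mathrm{Visit}(l,i)$ as follows. First apply $D_{l,i}$. If $l<L$, then run $\mathrm{Visit}(l+1,j)$ for $j=1,\dots,h$, and finish with $\Pi_l$.

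We claim that $\mathrm{Visit}(l,i)$ has three properties:

- its output is supported on levels at most $l$;
- its output agrees with its input at $(l,i')$ for all $i'\ne i$;
- its length is at least $2^{L-l}\sqrt{1-\varepsilon^2}\,|b_{l,i}|$.

For $l=L$ these follow from Step 1. Let $l<L$ and assume them at level $l+1$. After $D_{l,i}$, the vector $b'$ has $b'_{l+1}=(\varepsilon/q_l)b_{l,i}He_i$. Every entry of this level has modulus $\varepsilon|b_{l,i}|/(q_l\sqrt h)$, and by the second property it still has that modulus when its own visit begins. The $h$ visits therefore have total length at least
$$2^{L-l-1}\sqrt{1-\varepsilon^2}\ \frac{\varepsilon\sqrt h}{q_l}\,|b_{l,i}| .$$
Since $\varepsilon\sqrt h/q_l\ge\sqrt7/1.25>2$, the third property follows.

Every subspace used after $D_{l,i}$ contains levels $0,\dots,l$. The output is thus $\Pi_l$ applied directly to $b'$. This adds $(\varepsilon^2/q_l)b_{l,i}e_i$ to level $l$ and clears level $l+1$, which proves the first two properties.

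Now run $\mathrm{Visit}(0,1)$ from the column $x_{0,1}$. It ends at $\varepsilon^2x_{0,1}$ and has length at least $2^L\sqrt{1-\varepsilon^2}\ge2^{L-1}$. The smallest admissible $h$ is below $14/\varepsilon^2$, and $L-1=k/h-2$. ∎

**Justification of Remark 4.** Take $\varepsilon=1/2$ and $h=64$. The path has $O(64^L)$ steps. By the formulas above, all its coefficients are integer multiples of $80^{-(L+1)}$. So the signals $t\beta_s$ are $\tau$-strong once $t\ge80^{L+1}\tau$.

For $\alpha=1/4$ we may take $z=1/2$ and $M=5\sigma\sqrt n$ in (A.2). If success held with $R=2^{L-3}\sigma$, inequality (A.4) below would give $t\le2(N+1)(M+R)$. This fails at $t=C^L(\tau+\sigma\sqrt n)$ for a large absolute constant $C$.

### A.7 Proofs of the corollaries

Let $\theta_0,\dots,\theta_N$ be the loop of Theorem 5 followed by a step to zero. It has $\|\theta_0\|=1$ and length $\ell\ge2^{L-1}$.

**Corollary 1.** A state $\mathbf s\in\{0,\dots,N\}^m$ places the signal $t\beta_{s_a}$ in copy $a$. For large $t$ all these signals are $\tau$-strong. Call copy $a$ *good* at $\mathbf s$ if, with probability at least $2/3$, the total error is at most $R$ and copy $a$ has no false positive.

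Suppose that for all large $t$, every state has a good copy. Start at $(N,\dots,N)$ and repeatedly lower the index of a good copy by one, until some index reaches zero. There are finitely many such sequences, so one of them occurs for an unbounded set of $t$.

Read in reverse, this sequence satisfies Lemma 1 with $\alpha=1/3$ and $\eta_t=0$, because the copies are orthogonal. Its length is at least $2^{L-1}$ and its initial norm is at most $\sqrt m$. Since $z_{1/3}>0.43$, we get $R>\sigma2^L/(5\sqrt m)$, a contradiction.

So for some large $t$, some state has no good copy. At that state, each copy has a false positive with probability at least $5/6-2/3=1/6$. ∎

**Corollary 2.** Use the path for the design $\Sigma^{1/2}$. Put $\Delta_s=\beta_{s-1}-\beta_s$ for $s\ge1$ and $\Delta_0=-\beta_0$.

For $s\ge1$, the vector $\Sigma\Delta_s$ vanishes on $S_s$. Hence $X\Delta_s\sim N(0,\|d_s\|^2I_n/n)$ is independent of $(X_{S_s},w)$. Under the signal $t\beta_s$, let $g$ be the residual of problem (1) restricted to vectors supported in $S_s$. It is a function of $(X_{S_s},w)$, and on the success event it equals the actual residual.

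We have $\|g\|\ge\|(I-P_{S_s})w\|$. The bound $\mathbb P(\chi^2_j\le j/2)\le e^{-j/16}$ shows that $\|g\|\ge\sigma\sqrt n/2$ with probability at least $0.95$. Therefore
$$\mathbb P\big(\langle g,X\Delta_s\rangle\ge\sigma\|d_s\|/4\big)\ge0.95\,(1-\Phi(1/2))>0.29 .$$

For $s=0$, use the Gaussian bound $\mathbb P(\|X\Sigma^{-1/2}\|>1+\sqrt{p/n}+u)\le e^{-nu^2/2}$. With probability above $0.48$, both $\|X\Sigma^{-1/2}\|\le2$ and $\langle w,X\Delta_0\rangle\ge0$. On success, the residual then satisfies $\langle g,X\Delta_0\rangle\ge-4R$.

For each $s$, choose a successful outcome $(X^{(s)},w_s)$ satisfying the corresponding inequality. The slack in the probabilities lets us also bound $\|X^{(s)}\|$ and $\|w_s\|$ independently of $t$. Let $b_s=t\beta_s+O(1)$ be the estimate and $g_s$ the residual, and put $b_{-1}=b_N$. Since $\Omega$ is the same for all outcomes, summing (A.1) gives
$$0\ge\sum_{s=0}^N\langle g_s,X^{(s)}(b_{s-1}-b_s)\rangle\ge t(\sigma\ell/4-4R)-O(1).$$
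Letting $t\to\infty$ gives $R\ge\sigma\ell/16\ge2^{L-5}\sigma$. ∎

**Corollary 3.** Take $B=t\operatorname{diag}(\beta_s)$ and $S=\operatorname{supp}\beta_s$. On success, $\hat B-B=O(1)$ uniformly in $t$, so $\hat B_{SS}^{-1}=O(1/t)$ for large $t$. The condition $\operatorname{rank}\hat B\le|S|$ then forces
$$\hat B_{S^cS^c}=\hat B_{S^cS}\hat B_{SS}^{-1}\hat B_{SS^c}=O(1/t).$$
If $S$ is empty, then $\hat B=0$. Pad each $\theta_s$ and $d_s$ with zeros in the off-diagonal coordinates. Since $d_s\perp V_S$, we get $\langle\mathcal X(\hat B-B),d_s\rangle=O(1/t)$. Lemma 1 applies with $\eta_t=O(1/t)$ and gives the claim. ∎

### A.8 Proofs of the lemmas

**Lemma 1.** Put $d_0=\theta_N-\theta_0=-\theta_0$ and read indices modulo $N+1$. For each $s$, choose $w_s\in E_s$ satisfying (A.2) with $v=d_s$. Let $b_s$ be the estimate, $e_s=Xb_s-t\theta_s$ and $g_s=w_s-e_s$.

Apply (A.1) with $b=b_s$ and $b'=b_{s-1}$, and sum over $s$. The penalty values cancel, leaving
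$$0\ge t\sum_{s=0}^N\langle g_s,d_s\rangle+\sum_{s=0}^N\langle g_s,e_{s-1}-e_s\rangle .$$
For $s\ge1$ we have $\langle g_s,d_s\rangle\ge\sigma z\|d_s\|-\eta_t$. Also $\langle g_0,d_0\rangle\ge(\sigma z-R)\|\theta_0\|$. Hence
$$t\Big[\sigma z\Big(\|\theta_0\|+\sum_{s=1}^N\|d_s\|\Big)-R\|\theta_0\|-N\eta_t\Big]\le2(N+1)R(M+R).\tag{A.4}$$
Divide by $t$, let $t\to\infty$, and then let $z\uparrow z_\alpha$. ∎

**Lemma 2.** Put $\mu=\phi^4p/(4n)\ge2$, $\xi=\phi^2/(2\mu)$ and $A_J=\sum_{j\in J}x_jx_j^T$. Start from $J=[p]$. As long as some $i\in J$ has $x_i^T(A_J+\mu I)^{-1}x_i>\xi$, delete it.

By the matrix determinant lemma, each deletion lowers the nonnegative quantity $\log\det(I+A_J/\mu)$ by more than $\xi$. Since $\operatorname{tr}A_{[p]}=p$ and $\log(1+x)\le\sqrt x$, its initial value is at most
$$n\log(1+4/\phi^4)\le2n/\phi^2=\xi p .$$
The process therefore stops with $J$ nonempty.

Let $|T|\le k$, $i\in J\setminus T$ and $r=(I-P_T)x_i$. Assumption 1 gives $\|r\|\ge\phi$. By the Cauchy–Schwarz inequality,
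$$\|r\|^4=\langle r,x_i\rangle^2\le\xi\,r^T(A_J+\mu I)r ,$$
so $r^TA_Jr\ge(\phi^2/\xi-\mu)\|r\|^2=\mu\|r\|^2$.

Column $i$ contributes at most $\|r\|^2\le\mu\|r\|^2/2$ to this sum, and the columns in $T$ contribute nothing. Some $j\in J\setminus(T\cup\{i\})$ therefore has
$$\langle x_j,r\rangle^2\ge\frac{\mu\phi^2}{2p}=\rho^2 .$$
Finally, $\|P_{T\cup\{j\}}x_i-P_Tx_i\|=\|P_{T\cup\{j\}}r\|\ge|\langle x_j,r\rangle|\ge\rho$. ∎
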